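# A Short Weak Convergence Proof for a Self-Adaptive Inertial Extragradient Method with Non-Vanishing Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the weak convergence theorem of Yordsorn, Kumam, ur Rehman and Ibrahim for solvable pseudomonotone equilibrium problems in a real Hilbert space. The bifunction is of Lipschitz type, weakly upper semicontinuous in its first argument, and convex and subdifferentiable in its second. A change of variable produces a decreasing energy that is a sum of two squares. This removes the usual separate boundedness argument, the Alvarez–Attouch lemma and the monotonicity of the inertial parameters. The original bounds on the inertial and stepsize parameters are unchanged. We assume that the relaxation parameters are bounded away from zero, as the original proof does implicitly, and show that the printed statement fails when they are summable. For any non-summable relaxation parameters, we prove that the main and extrapolated iterates still converge weakly to a solution.

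**Keywords:** equilibrium problem; pseudomonotone bifunction; inertial method; subgradient extragradient method; weak convergence

## 1. Introduction

Equilibrium problems provide a common language for minimization problems, variational inequalities and Nash games [1]. Korpelevich's extragradient method [2] was carried over to this setting by Flåm and Antipin [3] and by Quoc et al. [4]. Censor et al. [5] showed, for variational inequalities, that its second step can be taken over a half-space. Hieu et al. [6] used an explicit stepsize rule that requires no Lipschitz-type constants.

Yordsorn et al. [7] combined these devices with inertial parameters $\theta_n$ and relaxation parameters $\beta_n\in(0,1]$. Their Theorem 1 asserts that the iterates $x_n$, $w_n$ and $y_n$ of Algorithm 1 below converge weakly to a solution. The statement needs one correction. Inequality (40) of [7] omits a factor $\beta_n$, and the assertion is false when $\sum\beta_n<\infty$ (Example 1). The conclusion drawn from that inequality is justified if $\inf\beta_n>0$, which holds in all the experiments of [7].

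The proof in [7] follows a scheme of Alvarez and Attouch [8], which has three stages. First, the monotonicity of $\{\theta_n\}$ is used to show that an energy containing a negative term decreases. Next, a geometric series bounds the iterates and gives a lower bound for the energy. Finally, a lemma on second-order recursive inequalities shows that the distance to each solution converges. The same scheme appears in [9,10]. The simplest version known to us is that of Maulén et al. [11, Theorem 4]. They carry out the second stage by contradiction and the third by summing positive parts.

Here the three stages are replaced by one inequality. We measure distances from an auxiliary point $u_n=x_n+t_n(x_n-x_{n-1})$. The resulting energy is $\|u_n-q\|^2$ plus a nonnegative multiple of $\|x_n-x_{n-1}\|^2$, so its decrease gives boundedness and convergence of distances together. Under Assumption 1, the parameter bounds (3) of [7] and $\inf\beta_n>0$, we obtain every conclusion of [7, Theorem 1], even when $\{\theta_n\}$ is not monotone. For $\{x_n\}$ and $\{w_n\}$, the last hypothesis can be weakened to $\sum\beta_n=\infty$.

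The auxiliary point is not new. Ghadimi et al. [12] use it for the heavy-ball method, and the weights $1+t_n$ for variable inertia are those of Attouch and Cabot [13,14]. Morin et al. [15] use an energy of the same shape for a different splitting method, including the case of a constant inertial parameter. Lemma 3 is the standard extragradient estimate (compare [6] and [7, Lemma 6]), which we prove with an arbitrary test point so that it also identifies the limit. Our contribution is the short derivation of the energy inequality (12) using only an upper bound on the nonnegative parameters $\theta_n$, together with the treatment of small $\beta_n$.

Section 2 contains two elementary lemmas. Section 3 presents the algorithm and the convergence proofs, and Section 4 gives the counterexample.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and $f:\mathbb H\times\mathbb H\to\mathbb R$. Weak convergence is written $\rightharpoonup$, and $\partial_2f(x,y)$ is the subdifferential of $f(x,\cdot)$ at $y$.

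**Definition 1** ([1])**.** The solution set of the equilibrium problem is
$$EP(f,C)=\{q\in C:\ f(q,y)\ge0\ \text{ for all } y\in C\}.\tag{1}$$

**Definition 2.** The bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. It is of *Lipschitz type* on $\mathbb H$, with constants $c_1,c_2>0$, if
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in\mathbb H).\tag{2}$$

**Lemma 1.** *Let $g:\mathbb H\to\mathbb R$ be convex, and let $z$ minimize $g+\frac12\|w-\cdot\|^2$ over a convex set $D$. Then $g(y)-g(z)\ge\langle w-z,y-z\rangle$ for all $y\in D$.*

**Proof.** Comparing $z$ with $z+s(y-z)$ for $0<s\le1$ gives
$$0\le s\,[g(y)-g(z)]-s\langle w-z,y-z\rangle+\tfrac12s^2\|y-z\|^2.$$
Divide by $s$ and let $s\to0$. $\square$

**Lemma 2** (Opial [16])**.** *Let $\emptyset\ne S\subset\mathbb H$. If $\|u_n-q\|$ converges for each $q\in S$ and every weak sequential cluster point of $\{u_n\}$ lies in $S$, then $\{u_n\}$ converges weakly to a point of $S$.*

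**Proof.** The sequence is bounded, so it suffices to show that any two cluster points $p,p'$ coincide. Since $\|u_n-p\|^2-\|u_n-p'\|^2$ converges, so does $\langle u_n,p-p'\rangle$. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, whence $p=p'$. $\square$

## 3. Main Results

We first recall the hypotheses and the method of [7].

**Assumption 1.** The set $EP(f,C)$ is nonempty, and:

- **(A1)** $f$ is pseudomonotone on $C$, and $f(y,y)=0$ for $y\in C$;
- **(A2)** $f$ satisfies (2);
- **(A3)** $\limsup_n f(p_n,y)\le f(p,y)$ whenever $p_n,y\in C$ and $p_n\rightharpoonup p$;
- **(A4)** $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$ for every $x\in\mathbb H$.

The constants $\theta$ and $\mu$ satisfy the bounds of [7, Theorem 1]:
$$0\le\theta<\sqrt5-2,\qquad 0<\mu<\frac{\frac12-2\theta-\frac12\theta^2}{\frac12-\theta+\frac12\theta^2}=1-\frac{2\theta(1+\theta)}{(1-\theta)^2}.\tag{3}$$

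---

**Algorithm 1** ([7], without the requirement that $\{\theta_n\}$ be nondecreasing)

**Initialization:** Take $x_{-1},x_0\in\mathbb H$, $\xi_0>0$, $\{\theta_n\}\subset[0,\theta]$ and $\{\beta_n\}\subset(0,1]$. Repeat the following steps for $n=0,1,\dots$

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and
$$y_n=\arg\min_{y\in C}\Big\{\xi_nf(w_n,y)+\tfrac12\|w_n-y\|^2\Big\}.$$
Stop if $y_n=w_n$.

**Step 2:** Take $v_n\in\partial_2f(w_n,y_n)$ such that $T_n=\{z\in\mathbb H:\langle w_n-\xi_nv_n-y_n,z-y_n\rangle\le0\}$ contains $C$, and put
$$z_n=\arg\min_{y\in T_n}\Big\{\xi_nf(y_n,y)+\tfrac12\|w_n-y\|^2\Big\}.$$

**Step 3:** Put $x_{n+1}=(1-\beta_n)w_n+\beta_nz_n$.

**Step 4:** With
$$d_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n),\qquad r_n=\big(\|w_n-y_n\|^2+\|z_n-y_n\|^2\big)^{1/2},$$
put $\xi_{n+1}=\min\{\xi_n,\ \mu r_n^2/(2d_n)\}$ if $d_n>0$, and $\xi_{n+1}=\xi_n$ otherwise.

---

**Remark 1.** Two conventions of [7] have been made explicit. First, (A4) is stated there on $C$, but it is applied on $T_n$ and on $\mathbb H$ in Lemmas 5 and 6 of that paper. Second, $v_n$ is the subgradient supplied by the optimality condition for $y_n$, as in [7, Remark 2]. That condition says that $w_n-\xi_nv_n-y_n$ is normal to $C$ at $y_n$, which is exactly the inclusion $C\subset T_n$.

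If the algorithm stops, this inclusion and (A1) give $f(w_n,y)\ge\langle v_n,y-w_n\rangle\ge0$ for all $y\in C$, so $w_n$ is a solution. From now on we consider runs that do not stop.

**Lemma 3.** *Let Assumption 1 and (3) hold. Then $\{\xi_n\}$ has a positive limit, so $\mu_n:=\mu\xi_n/\xi_{n+1}\to\mu$. Moreover,*
$$\|z_n-y\|^2\le\|w_n-y\|^2-(1-\mu_n)r_n^2+2\xi_nf(y_n,y)\qquad(y\in C).\tag{4}$$

**Proof.** By (2), $d_n\le\max\{c_1,c_2\}r_n^2$. Hence the nonincreasing sequence $\{\xi_n\}$ is bounded below by $\min\{\xi_0,\mu/(2\max\{c_1,c_2\})\}$.

Lemma 1 on $T_n\supset C$ gives the first line below. The subgradient inequality and $z_n\in T_n$ give the second:
$$\begin{aligned}\xi_n[f(y_n,y)-f(y_n,z_n)]&\ge\langle w_n-z_n,y-z_n\rangle,\\ \xi_n[f(w_n,z_n)-f(w_n,y_n)]&\ge\xi_n\langle v_n,z_n-y_n\rangle\ge\langle w_n-y_n,z_n-y_n\rangle.\end{aligned}$$
Adding them and using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, we obtain
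$$2\xi_nf(y_n,y)+2\xi_nd_n\ge\|z_n-y\|^2-\|w_n-y\|^2+r_n^2.$$
Step 4 ensures that $2\xi_nd_n\le\mu_nr_n^2$, and (4) follows. $\square$

We now define the auxiliary point by
$$t_n=\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots,\qquad u_n=x_n+t_n(x_n-x_{n-1}).\tag{5}$$
Thus $u_n$ is where the iterates would come to rest if only inertia acted from time $n$ onward. Since $0\le t_n\le\theta/(1-\theta)$, we have
$$t_n=\theta_n(1+t_{n+1}),\qquad t_{n+1}\le\theta(1+t_{n+1}).\tag{6}$$

**Theorem 1.** *Let Assumption 1 and (3) hold, and let $\inf_n\beta_n>0$. Then the sequences $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 1 converge weakly to the same point of $EP(f,C)$.*

**Proof.** *The energy.* Let $c=(1+\theta)/(1-\theta)$, so that $c-1-\theta=c\theta$. Fix $q\in EP(f,C)$ and write
$$a_n=\|x_n-q\|^2,\qquad\delta_n=\|x_n-x_{n-1}\|^2,\qquad b_n=a_n-a_{n-1}+c\delta_n.$$
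Expanding the square shows that, for every real $t$,
$$\|x_n+t(x_n-x_{n-1})-q\|^2=a_n+tb_n-t(c-1-t)\delta_n.\tag{7}$$
Take $t=t_n$ and note that $t_n\le2\theta/(1-\theta)=c-1$. This gives
$$E_n:=a_n+t_nb_n=\|u_n-q\|^2+t_n(c-1-t_n)\delta_n\ge0.\tag{8}$$

By pseudomonotonicity, $f(y_n,q)\le0$. The convexity of $\|\cdot\|^2$ and (4), followed by (7) with $t=\theta_n$, therefore yield
$$\begin{aligned}a_{n+1}&\le\|w_n-q\|^2-(1-\mu_n)\beta_nr_n^2\\&\le a_n+\theta_nb_n-c\theta\theta_n\delta_n-(1-\mu_n)\beta_nr_n^2.\end{aligned}\tag{9}$$
Next, $x_{n+1}-x_n=\theta_n(x_n-x_{n-1})+\beta_n(z_n-w_n)$ and $\|z_n-w_n\|^2\le2r_n^2$. Convexity with weights $\theta_n$ and $1-\theta_n$ gives
$$\delta_{n+1}\le\theta_n\delta_n+\frac{\beta_n^2\|z_n-w_n\|^2}{1-\theta_n}\le\theta_n\delta_n+\frac{2}{1-\theta}\,\beta_nr_n^2.\tag{10}$$
Condition (3) says that $\mu+2c\theta/(1-\theta)<1$. Adding $c\theta$ times (10) to (9), we thus find $\varepsilon>0$ such that, for all large $n$,
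$$a_{n+1}-a_n+c\theta\delta_{n+1}\le\theta_nb_n-\varepsilon\beta_nr_n^2.\tag{11}$$
Multiply (11) by $1+t_{n+1}$. By (6), the left side becomes at least $a_{n+1}-a_n+t_{n+1}b_{n+1}$, and the right side at most $t_nb_n-\varepsilon\beta_nr_n^2$. Hence
$$E_{n+1}\le E_n-\varepsilon\beta_nr_n^2\qquad\text{for all large }n.\tag{12}$$
So $\{E_n\}$ converges and $\sum\beta_nr_n^2<\infty$. Summing (10) and using $\theta_n\le\theta<1$ gives $\sum\delta_n<\infty$. In view of (8), we conclude that
$$u_n-x_n\to0,\qquad w_n-x_n\to0,\qquad\|u_n-q\|\ \text{converges for every }q\in EP(f,C).\tag{13}$$

*The limit.* We claim that, for any indices $n_k\to\infty$,
$$u_{n_k}\rightharpoonup p\ \text{ and }\ r_{n_k}\to0\quad\Longrightarrow\quad p\in EP(f,C).\tag{14}$$
Indeed, $y_{n_k}\rightharpoonup p$ by (13), so $p\in C$. Fix $y\in C$. Since $\{w_n\}$ is bounded and $z_{n_k}-w_{n_k}\to0$, we have $\|z_{n_k}-y\|^2-\|w_{n_k}-y\|^2\to0$. As $\lim\xi_n>0$, inequality (4) and (A3) give
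$$0\le\limsup_kf(y_{n_k},y)\le f(p,y),$$
which proves (14).

Finally, $\inf\beta_n>0$ implies $r_n\to0$. By (13), (14) and Lemma 2, $\{u_n\}$ converges weakly to a solution. Each of $x_n,w_n,y_n,z_n$ differs from $u_n$ by a term that tends to zero in norm. $\square$

The lower bound on $\beta_n$ was used only in the last paragraph. The following supplement weakens it.

**Theorem 2.** *Let Assumption 1 and (3) hold, and let $\sum\beta_n=\infty$. Then $\{x_n\}$ and $\{w_n\}$ converge weakly to the same point $p\in EP(f,C)$. If $\mathbb H$ is finite-dimensional, then $\{y_n\}$ and $\{z_n\}$ also converge to $p$.*

**Proof.** Statements (13) and (14) remain valid, and $R_n:=\sum_{k\ge n}\beta_kr_k^2\to0$. Also $R_n>0$, because the algorithm does not stop. By (5) and (6),
$$u_{n+1}-u_n=(1+t_{n+1})(x_{n+1}-w_n)=(1+t_{n+1})\beta_n(z_n-w_n).\tag{15}$$
Let $m(n)$ be the first index $m\ge n$ with $r_m^2\le R_n$. It exists because $\sum\beta_k=\infty$ and $\sum\beta_kr_k^2<\infty$. For $n\le k<m(n)$ we have $r_k\le r_k^2/\sqrt{R_n}$, so
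$$r_{m(n)}\to0,\qquad\|u_{m(n)}-u_n\|\le\frac{\sqrt2}{1-\theta}\sum_{k=n}^{m(n)-1}\beta_kr_k\le\frac{\sqrt{2R_n}}{1-\theta}\to0.\tag{16}$$
If $u_{n_k}\rightharpoonup p$, then (14) applies to the indices $m(n_k)$ and gives $p\in EP(f,C)$. Lemma 2 and (13) prove the first assertion.

In finite dimension, (4) with $y=p$ gives $(1-\mu_n)r_n^2\le\|w_n-p\|^2\to0$. Hence $r_n\to0$, which proves the second. $\square$

For variational inequalities, non-summability suffices for $\{y_n\}$ in any dimension.

**Corollary 1.** *Let $F:\mathbb H\to\mathbb H$ be $L$-Lipschitz continuous, and suppose that $f(x,y)=\langle F(x),y-x\rangle$ satisfies (A1), (A3) and $EP(f,C)\ne\emptyset$. If (3) holds and $\sum\beta_n=\infty$, then $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ converge weakly to the same point $p\in C$, and $\langle F(p),y-p\rangle\ge0$ for all $y\in C$.*

**Proof.** Condition (A4) is clear, and (2) holds with $c_1=c_2=L/2$. By Theorem 2, it remains to show that $y_n-w_n\to0$. Here $y_n=P_C(w_n-\xi_nF(w_n))$, where the metric projection $P_C$ is nonexpansive. By (13) and (16), $w_{m(n)}-w_n\to0$. Since $F$ is Lipschitz continuous, $\{w_n\}$ is bounded and $\{\xi_n\}$ converges, it follows that $y_{m(n)}-y_n\to0$. Therefore
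$$\|y_n-w_n\|\le\|y_n-y_{m(n)}\|+r_{m(n)}+\|w_{m(n)}-w_n\|\to0.\qquad\square$$

## 4. A Counterexample

The next example shows that the hypothesis $\beta_n\in(0,1]$ printed in [7] is insufficient, and that the condition on $\{\beta_n\}$ in Theorem 2 and Corollary 1 cannot be weakened.

**Example 1.** Let $\mathbb H=\mathbb R$, $C=[0,\infty)$ and $f(x,y)=y-x$. Assumption 1 holds and $EP(f,C)=\{0\}$. Take any $\theta,\mu$ satisfying (3), any $\{\theta_n\}\subset[0,\theta]$, and any $\{\beta_n\}\subset(0,1]$ with $B=\sum\beta_n<\infty$. Start from
$$\xi_0=1,\qquad x_{-1}=x_0=2+\frac{B}{1-\theta}.$$
Every $d_n$ is zero, so $\xi_n=1$. We show by induction that $x_n\le x_{n-1}$ and $w_n\ge2$. This is clear for $n=0$.

Suppose that it holds up to $n$. For $k\le n$ we then have $y_k=w_k-1$, $T_k=\mathbb R$ and $z_k=w_k-1$. Hence $x_{n+1}=w_n-\beta_n\le x_n$. Since $t_{n+1}\ge\theta_{n+1}$, identity (15), which holds for any $\{\beta_n\}$, gives
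$$w_{n+1}\ge u_{n+1}=x_0-\sum_{k=0}^n(1+t_{k+1})\beta_k\ge x_0-\frac B{1-\theta}=2.$$
This completes the induction. The algorithm never stops, and $x_n\ge w_n\ge2$ and $y_n\ge1$ for all $n$. None of these sequences converges to the solution.

## 5. Conclusions

Under Assumption 1, the bounds (3) and $\inf\beta_n>0$, the convergence theorem of [7] follows from the one-step estimate (4), the energy inequality (12) and Opial's lemma. The inertial parameters may vary arbitrarily in $[0,\theta]$.

Some restriction on $\{\beta_n\}$ is unavoidable. Non-summability is exactly the condition that guarantees weak convergence of $\{x_n\}$ and $\{w_n\}$ to a solution for all admissible problems and starting points. The same is true of $\{y_n\}$ in finite dimension and for the variational inequalities of Corollary 1. For general bifunctions in infinite dimension, we have proved convergence of $\{y_n\}$ only when $\inf\beta_n>0$, and we do not know whether non-summability suffices.
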